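# Why only the risk difference? Two strata are enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment effect can be reported as a difference, as a ratio, or on many other scales. Colnet, Josse, Varoquaux and Scornet showed that a collapsible measure whose conditional and average effects are disentangled from the baseline must be affine in the two expected potential outcomes. We give a short and elementary proof. It considers only populations with two strata, moves both strata to a common baseline, and swaps them. It needs neither a covariate density nor the injectivity assumption of the original statement. The version for bounded outcomes, originally proved separately, is then deduced from it.

## 1. The question of which scale ignores the baseline

A physician who knows the effect of a drug in each subgroup of patients, and the size of each subgroup, may expect to know its overall effect. This is true for the risk difference (RD). For the risk ratio (RR), she also needs the baseline, that is, the outcome of each subgroup without treatment. Colnet et al. (2023, Theorem 1) proved that, among collapsible measures, only affine ones can be freed from the baseline. This note gives a simpler proof of their theorem.

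Section 2 presents the idea on an example and discusses earlier work. Section 3 gives the definitions and Section 4 the results. Complete proofs are in Appendix A. A reference in the heading of a definition or theorem indicates where it comes from.

## 2. Setting and key ideas

### 2.1 Causal measures as functions on the plane

Let $Y^{(0)},Y^{(1)}$ be integrable potential outcomes under control and treatment. The covariates $X$ take values in a space $\mathbb X\subset\mathbb R^d$ with at least two points. A population $P$ consists of a law for $X$ and a conditional law of the outcomes given $X=x$. Each stratum is represented by the point
$$\mu^P(x)=\big(\mathbb E[Y^{(0)}\mid X=x],\ \mathbb E[Y^{(1)}\mid X=x]\big).$$
A causal measure $\tau$ is given by a function $f:D\to\mathbb R$, with $D\subset\mathbb R^2$. Its conditional average treatment effect (CATE) and average treatment effect (ATE) are
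$$\tau^P(x)=f\big(\mu^P(x)\big),\qquad \tau^P=f\big(\mathbb E[\mu^P(X)]\big).$$
Thus $f(u,v)=v-u$ for the RD and $f(u,v)=v/u$ for the RR. We do not assume that $f$ is continuous.

### 2.2 An illustrative example

Take two strata of equal size, with risk ratios $0.5$ and $1.5$.

| Baseline risks | Risks under treatment | Overall RR |
|---|---|---|
| 0.20 and 0.20 | 0.10 and 0.30 | 1 |
| 0.10 and 0.30 | 0.05 and 0.45 | 1.25 |

In the first row, the strata have the same size and the same baseline. Swapping their effects cannot change the overall effect, so a collapsible measure must weight them equally. In the second row, the RR uses unequal weights. A disentangled measure cannot do this: its ATE is always the one it would have at a common baseline.

### 2.3 Contributions

**Contribution 1: A proof by swapping two strata [Section 4.1].** The observation above says that $f$ preserves midpoints. Collapsibility also bounds $f$ on each segment. These two facts make $f$ affine.

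**Contribution 2: Bounded outcomes as a consequence [Section 4.2].** The proof works on any convex set on which one baseline value realizes every effect. Choosing such sets suitably gives the bounded case.

### 2.4 Related work

**The original proof.** The only earlier proof we know is that of Colnet et al. (2023). It first shows that the collapsibility weights do not depend on the baseline. It then shows that they equal one, by applying Lebesgue's differentiation theorem to shrinking balls, which uses a density for $X$. Next, Jensen's inequality makes $f$ affine in each variable separately. Finally, a variance computation removes the product term. These stages are repeated for bounded outcomes.

We keep their idea of testing the measure on constant baselines and two-valued responses. However, we never determine the weight function, and we treat both variables at once. This removes the differentiation argument and the product term.

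**The geometry of collapsibility.** Drawing strata as points in the plane goes back to Rothman (1975). Kenah (2025) uses the segment between two strata to show that a common stratum effect always equals the overall effect exactly when the contour lines of the measure are straight. The RD and the RR both have this property. Richardson et al. (2017) discuss how bounded outcomes tie the range of an effect to the baseline.

**Functional equations.** It is classical that a bounded, midpoint-preserving function on an interval is affine (Darboux, 1880; see Aczél, 1966). We prove this where it is needed, by a standard doubling argument for which we claim no novelty.

## 3. Properties of causal measures

For $K\subset D$, let $\mathcal P(K)$ be the collection of populations for which every $\mu^P(x)$, and also $\mathbb E[\mu^P(X)]$, lies in $K$. In particular, $\mathcal P(D)$ consists of all populations on which $\tau$ is defined.

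**Definition 1 (Collapsibility – Colnet et al., 2023, after Huitfeldt et al., 2019).** The measure $\tau$ is *collapsible* if there are weights $w(X)\ge0$ of mean one, with the function $w$ depending on $P$ only through the law of $(X,Y^{(0)})$, such that
$$\tau^P=\mathbb E\big[w(X)\,\tau^P(X)\big]\qquad\text{for all }P\in\mathcal P(D).$$

**Definition 2 (Injectivity – Colnet et al., 2023).** The measure $\tau$ is *injective* if $v\mapsto f(u,v)$ is injective for every $u$.

**Definition 3 (Disentanglement – Colnet et al., 2023).** The CATE and ATE of $\tau$ are *disentangled from the baseline* on a collection $\mathcal P$ if:

- **(i)** whenever a CATE function and a baseline distribution $P(Y^{(0)}\mid X)$ each occur in $\mathcal P$, some member of $\mathcal P$ has both;
- **(ii)** members of $\mathcal P$ with the same covariate law and the same CATE have the same ATE.

On $\mathcal P(K)$, with $K$ nonempty, condition (i) implies the following:

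- **(i′)** there is a number $u_0$ such that every value of $f$ on $K$ is attained at a point of $K$ with first coordinate $u_0$.

Indeed, let $u_0$ be the first coordinate of any point of $K$, and let $z\in K$. The constant CATE $f(z)$ occurs in $\mathcal P(K)$, and so does a baseline with constant mean $u_0$. In a population that has both, any stratum gives the required point.

## 4. Disentangled measures are affine

### 4.1 One common baseline suffices

**Theorem 1 (extending Colnet et al., 2023, Theorem 1).** *Let $\tau$ be collapsible and let $K\subset D$ be nonempty and convex. Suppose that its CATE and ATE are disentangled from the baseline on $\mathcal P(K)$, or only that (i′) and (ii) hold there. Then there are $a,b,c\in\mathbb R$ such that $f(u,v)=av+bu+c$ on $K$. Hence, for all $P\in\mathcal P(K)$,*
$$\tau^P(X)=a\,\mathbb E[Y^{(1)}\mid X]+b\,\mathbb E[Y^{(0)}\mid X]+c.$$

The proof is in Appendix A.1. The original theorem concerns the collection of all joint distributions, which is the case $K=D=\mathbb R^2$. It also assumes injectivity, which is not needed here. Taking $K=D$ covers any other convex domain, and Theorem 2 below covers every domain with an interior point, convex or not.

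If the null value $f(u,u)$ is the same at two different baselines, then $b=-a$. The measure is then the RD, up to scale and origin.

### 4.2 The case of bounded outcomes

For a binary outcome, even the RD fails (i): a difference of $0.5$ is impossible at a baseline risk of $0.8$. For injective measures, however, condition (i) can be dropped.

**Theorem 2 (extending Colnet et al., 2023, Theorem 4).** *Let $\tau$ be injective and collapsible. Suppose that (ii) holds on $\mathcal P(R)$ for some nonempty open rectangle $R=I\times J\subset D$. Then $f(u,v)=av+bu+c$ on all of $D$, with $a\ne0$.*

Appendix A.2 deduces this from Theorem 1. Appendix A.3 checks that it contains the original statement for bounded outcomes.

## 5. Conclusion

The special status of the risk difference is already visible with one binary covariate. Collapsibility forces two strata of equal size and equal baseline to count equally. Disentanglement extends this rule to unequal baselines, and the only collapsible measures that obey it are affine.

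## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Colnet, B., J. Josse, G. Varoquaux, and E. Scornet (2023). Risk ratio, odds ratio, risk difference... Which causal measure is easier to generalize? arXiv:2303.16008. Numbering follows the revised version, in which disentanglement is Definition 7.

Darboux, G. (1880). Sur le théorème fondamental de la géométrie projective. *Mathematische Annalen* 17, 55–61.

Huitfeldt, A., M. Stensrud, and E. Suzuki (2019). On the collapsibility of measures of effect in the counterfactual causal framework. *Emerging Themes in Epidemiology* 16.

Kenah, E. (2025). Rothman diagrams: the geometry of association measure modification and collapsibility. arXiv:2506.23927.

Richardson, T. S., J. M. Robins, and L. Wang (2017). On modeling and estimation for the relative risk and risk difference. *Journal of the American Statistical Association* 112(519), 1121–1130.

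Rothman, K. J. (1975). A pictorial representation of confounding in epidemiologic studies. *Journal of Chronic Diseases* 28(2), 101–108.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Two strata.** Fix distinct $x_1,x_2\in\mathbb X$. Take $p\in(0,1)$ and points $z=(u,v)$, $z'=(u',v')$ of $D$ with $pz+(1-p)z'\in D$. Consider the population in which $X=x_1$ with probability $p$ and $X=x_2$ otherwise, with conditional means $z$ at $x_1$ and $z'$ elsewhere. Given $X$, take the outcomes to be constants, or independent Bernoulli variables if they must be binary.

The law of $(X,Y^{(0)})$ depends only on $(p,u,u')$, so collapsibility reads
$$f\big(pz+(1-p)z'\big)=\lambda f(z)+(1-\lambda)f(z'),\qquad \lambda=\lambda(p,u,u')\in[0,1].\tag{1}$$

**Move to a common baseline and swap.** Let $z,z'\in K$ and $p=1/2$. By (i′), we can replace each of $z,z'$ by a point of $K$ with first coordinate $u_0$ and the same value of $f$. This leaves the covariate law and the CATE unchanged, hence also the ATE, by (ii). Applying (1) to the new population gives
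$$f\Big(\frac{z+z'}2\Big)=\lambda_0 f(z)+(1-\lambda_0)f(z'),\qquad \lambda_0=\lambda(\tfrac12,u_0,u_0).$$
The number $\lambda_0$ does not depend on $z,z'$. Swap $z$ and $z'$ and average the two identities:
$$f\Big(\frac{z+z'}2\Big)=\frac{f(z)+f(z')}2\qquad\text{for all }z,z'\in K.\tag{2}$$

**From midpoints to segments.** Fix $z,z'\in K$ and, for $p\in[0,1]$, set
$$e(p)=f\big(pz+(1-p)z'\big)-pf(z)-(1-p)f(z').$$
Then $e(0)=e(1)=0$, and $e$ is bounded by (1). Every $p\in[0,1]$ is the midpoint of some $s\in[0,1]$ and an endpoint $t\in\{0,1\}$. By (2),
$$2e(p)=e(s)+e(t)=e(s).$$
Hence $2\sup|e|\le\sup|e|<\infty$, so $e=0$. Thus $f$ is affine on every segment in $K$.

If $K$ lies in a line, this is the claim. Otherwise, consider the graph of $f$ over $K$, which we have just shown to be convex. It meets each vertical line at most once, so it contains no solid tetrahedron and therefore lies in a plane. This plane is not vertical, because $K$ does not lie in a line. Its equation gives $f(u,v)=av+bu+c$ on $K$. ∎

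### A.2 Proof of Theorem 2

**The measure is affine on a set with an interior point.** For each $u\in I$, Theorem 1 applies to $\{u\}\times J$, where (i′) is trivial. So $f(u,\cdot)$ is affine on $J$, and by injectivity $T_u=f(\{u\}\times J)$ is a nonempty open interval. Each $T_u$ contains a rational number and $I$ is uncountable, so $T_{u_0}$ meets $T_{u_1}$ for some $u_0\ne u_1$. Set
$$K=\{z\in R: f(z)\in T_{u_0}\}.$$
This set is convex by (1), and it satisfies (i′) because it contains $\{u_0\}\times J$. By Theorem 1, $f$ agrees on $K$ with an affine function $\ell(u,v)=av+bu+c$. Injectivity gives $a\ne0$. Since $K$ also contains a point with first coordinate $u_1$, it contains a nondegenerate triangle, and so has an interior point $z'$.

**The formula extends to $D$.** Let $z\in D$. Choose $p\in(0,1)$ so small that $pz+(1-p)z'$ is interior to $K$. For all small $|t|$, equation (1) applied to $z$ and $z'+(0,t)$ gives
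$$p\,\ell(z)+(1-p)\big(\ell(z')+at\big)=\lambda f(z)+(1-\lambda)\big(\ell(z')+at\big).$$
Here $\lambda$ does not depend on $t$, because the baselines do not. Comparing the coefficients of $t$ gives $\lambda=p$, and then $f(z)=\ell(z)$. ∎

### A.3 Recovering the original statement for bounded outcomes

In Theorem 4 of Colnet et al. (2023), $\tau$ is injective and collapsible. The conditional means are restricted to sets $\mathcal A(x)$ that contain a common nonempty open interval $J$ and satisfy $\mathcal A(x)^2\subset D$.

Call a baseline *compatible* with a function $h$ if, at each $x$, its mean $u$ lies in $\mathcal A(x)$ and $f(u,v)=h(x)$ for some $v\in\mathcal A(x)$. Their hypothesis is as follows. For each covariate law $Q$ and each $h$ with $h(x)\in f(\mathcal A(x)^2)$, there is a constant $C_{Q,h}$ such that every compatible baseline can be completed into a population with covariate law $Q$, CATE $h$ and ATE $C_{Q,h}$. Their conclusion is that $f$ agrees with a single affine function on all the sets $\mathcal A(x)^2$.

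Let $P\in\mathcal P(J\times J)$ have covariate law $Q$ and CATE $h$. Its baseline is compatible with $h$. By injectivity, the completion of this baseline has the same conditional means as $P$, so $\tau^P=C_{Q,h}$. Thus (ii) holds on $\mathcal P(J\times J)$, and Theorem 2 gives their conclusion. ∎
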